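# Embedding Multiple Social Networks Exactly: Three Are Easy, Four Are NP-Hard, Five Are ∃ℝ-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Constrained Dual Embedding (CDE) model of Zhang, Sun, Su, Qu and Li embeds any number of partially overlapping social networks in one latent space. Its solver is guaranteed only to reach KKT points. We show that the number of networks decides whether a global guarantee is possible for exact fits. The input consists of rational data, known account correspondences and a dimension $d$, and the task is to find an embedding with zero residual. For three networks, we give a formula for the least such $d$ and a deterministic polynomial-time algorithm. For four networks, deciding existence is NP-complete over $\mathbb Q$. Over $\mathbb R$ it is NP-hard and lies in $\mathrm{NP}^{\mathrm{PosSLP}}$. For five or more networks, it is $\exists\mathbb R$-complete over $\mathbb R$, and over $\mathbb Q$ it is equivalent to Hilbert's tenth problem over $\mathbb Q$. With five networks and the correspondences imposed as constraints, approximating the optimal value within any factor is also $\exists\mathbb R$-hard. The same three-way classification holds for minimum rank completion of a matrix with three, four or five unknown blocks.

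**Index Terms**—social network reconciliation, network embedding, matrix completion, four subspace problem, existential theory of the reals

## 1 INTRODUCTION

A person who joins several social networks leaves a different trace in each. One way to link these traces is to give every account a latent vector that explains the data of its own network, and to require accounts known to have the same owner to share a vector. The CDE model in the MASTER framework [24], [28] expresses this as a single matrix optimization, whose form does not depend on the number of networks. Its authors prove convergence to KKT points and run experiments on two and on four networks.

Existing results leave three gaps:

- **Optimality:** A KKT guarantee does not promise a perfect fit, even on data that admit one.
- **Number of networks:** Hardness proofs for low-rank completion [10], [17], [23] use observation patterns that grow with the input. Translated to CDE, they need an unbounded number of networks.
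- **Cyclic overlaps:** Exact formulas for block completion cover triangular patterns [27], two unknown blocks [25], and cycles of invertible blocks [8]. Three arbitrary networks fall outside these cases.

We therefore ask: *for how many networks can a perfect fit be found efficiently whenever it exists?*

Unless P = NP, the answer is three, and a second threshold lies between four and five. Table 1 gives the classification. Here $\exists\mathbb R$ is the class of problems reducible to solvability of polynomial equations over $\mathbb R$, and $\mathrm{H10}(\mathbb Q)$ is solvability over $\mathbb Q$. PosSLP asks whether an integer given by an arithmetic circuit is positive [1].

| Networks | Rational embeddings | Real embeddings |
|---|---|---|
| $k\le3$ | in P | in P |
| $k=4$ | NP-complete | NP-hard, in $\mathrm{NP}^{\mathrm{PosSLP}}$ |
| $k\ge5$ | equivalent to $\mathrm{H10}(\mathbb Q)$ | $\exists\mathbb R$-complete |

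TABLE 1: Existence of an exact embedding, for fixed $k$ and with $d$ part of the input.

The thresholds have a common source. An embedding of $k$ networks is governed by a configuration of $k$ subspaces. Such configurations have finitely many indecomposable types for $k\le3$, come in one-parameter families for $k=4$, and are wild for $k\ge5$.

Our contributions are as follows:

- For three networks, we compute the least exact dimension and an embedding that attains it (Theorem 1).
- For four networks, we prove NP-hardness and the upper bounds in Table 1 (Theorem 2). Unless P = NP, no polynomial-time solver has a multiplicative guarantee (Corollary 1).
- For five networks, we encode arbitrary polynomial systems. Over $\mathbb R$, negative instances can be made to have a positive infimum (Theorem 3).
- We transfer Table 1 to matrix completion with $k$ unknown blocks (Theorem 4). To our knowledge, this is the first hardness result for minimum rank completion with a fixed block pattern.

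## 2 PROBLEM DEFINITION

There are $k$ networks. Network $m$ has an adjacency matrix $G^{(m)}$ and a rational attribute matrix $A^{(m)}$. Following [28], put
$$M^{(m)}=G^{(m)}+\eta\,(G^{(m)})^2,\qquad W^{(m)}=A^{(m)}A^{(m)T},$$
where $\eta\ge0$ is rational.

For each pair of networks, some account correspondences are known, and corresponding accounts must receive equal vectors [28, Eq. (2)]. We assume that these labels never link two accounts of one network, even through a chain. Merging linked accounts gives users $1,\dots,n$, and network $m$ becomes a subset $S_m$ of the users. For an $n\times d$ matrix $H$, let $H^{(m)}$ consist of the rows in $S_m$. With fixed rational $\alpha,\beta>0$, the CDE objective is
$$\mathcal J=\sum_{m=1}^k\frac\alpha2\big\|M^{(m)}-H^{(m)}B^{(m)}H^{(m)T}\big\|_F^2+\frac\beta2\big\|W^{(m)}-H^{(m)}C^{(m)}H^{(m)T}\big\|_F^2, \tag{1}$$
where the kernels $B^{(m)},C^{(m)}$ are positive semidefinite. An embedding is *exact* if $\mathcal J=0$.

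**Problem Definition.** Let $\mathbb F\in\{\mathbb Q,\mathbb R\}$. Given $k$ networks and an integer $d$, the problem $\mathrm{CDE}_k(\mathbb F)$ asks whether there is an exact $d$-dimensional embedding with entries in $\mathbb F$.

Replacing the correspondence constraints by a quadratic penalty of positive weight does not change the zeros of the objective. Our results on exact embeddings therefore apply to the penalized form too. Our results on the infimum concern the constrained form (1). Running times are in the Turing model, and reductions are polynomial-time many-one reductions.

## 3 MODELING: COVERING FLAGS

A *flag* in $Z=\mathbb F^n$ is a pair of subspaces $V\subseteq K$, given by rational bases. For flags $V_m\subseteq K_m$, $m=1,\dots,k$, put $r_m=\dim K_m/V_m$. A subspace $L\subseteq Z$ is a *cover* if
$$K_m\subseteq L+V_m\quad\text{for all }m.$$
Equivalently, $L\cap K_m$ spans $K_m$ modulo $V_m$. We call $L$ a *weak cover* if $\dim(L\cap K_m)\ge r_m$ for all $m$. Every cover is a weak cover.

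### 3.1 From Networks and Matrices to Flags

Let $\pi_m:\mathbb F^n\to\mathbb F^{S_m}$ be restriction, and write $\operatorname{col}$ for column space. The flags of a CDE instance are
$$V_m=\ker\pi_m,\qquad K_m=\pi_m^{-1}\big(\operatorname{col}[M^{(m)}\ \ W^{(m)}]\big).$$

**Lemma 1.** A matrix $H$ extends to an exact embedding if and only if every $M^{(m)}$ is positive semidefinite and $\operatorname{col}H$ is a cover. For rational $H$, the kernels can be computed in polynomial time.

*Proof.* The space $\operatorname{col}H$ is a cover exactly when each $\operatorname{col}H^{(m)}$ contains the columns of $M^{(m)}$ and $W^{(m)}$. This containment and semidefiniteness are clearly necessary. Conversely, let $F$ be the pseudoinverse of $H^{(m)}$, which is rational if $H$ is. Then $H^{(m)}F$ is the projector onto $\operatorname{col}H^{(m)}$. Hence $B^{(m)}=FM^{(m)}F^T$ and $C^{(m)}=FW^{(m)}F^T$ give zero residual. $\square$

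Semidefiniteness of a rational matrix is decidable in polynomial time. So it suffices to prove our upper bounds for covers. Covers also capture a classical rank problem.

**Lemma 2.** Given rational matrices $A_0,P_m,Q_m$ and an integer $d$, deciding whether
$$\operatorname{rank}\Big(A_0+\sum_{m=1}^kP_mX_mQ_m\Big)\le d \tag{2}$$
for some $X_1,\dots,X_k$ over $\mathbb F$ reduces to deciding whether $k$ flags have a cover of at most a given dimension.

*Proof.* Stack the $Q_m$ into a matrix $Q$ with $s$ rows. Let $I_m$ be the corresponding column blocks of the $s\times s$ identity. By the Schur complement formula, the matrix
$$\begin{bmatrix}A_0&P_1X_1&\cdots&P_kX_k\\-Q&I_1&\cdots&I_k\end{bmatrix}$$
has rank $s$ plus the rank in (2). Work modulo the span of its first block column. Let $V_m$ be the image of $\operatorname{col}P_m\oplus0$, and let $K_m$ be the image of $\operatorname{col}P_m\oplus\operatorname{col}I_m$.

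As $X_m$ varies, the columns containing it range independently over their cosets modulo $V_m$. Thus the remaining columns always span a cover, and every cover contains these columns for some choice of the $X_m$. The minimum rank is therefore the least cover dimension plus $\operatorname{rank}\left[\begin{smallmatrix}A_0\\Q\end{smallmatrix}\right]-s$. $\square$

### 3.2 From Flags to Networks

In a CDE instance, the $V_m$ are coordinate subspaces. The next lemma realizes more general flags without adding a network.

**Lemma 3.** Suppose that $V_1+\dots+V_k=Z$, and let $d$ be given. In polynomial time, one can construct an integer $d'$, a $k$-network instance, and a partial $k\times(k+1)$ block matrix whose unknown entries form its $k$ diagonal blocks, such that:

(a) The following are equivalent over $\mathbb F$: there is a cover of dimension at most $d$; the partial matrix has a completion of rank at most $d'$; the networks have an exact $d'$-dimensional embedding.

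(b) If $\inf\mathcal J=0$ over $\mathbb R$ in dimension $d'$, then there is a real weak cover of dimension at most $d$.

The networks have no edges, and each user is absent from at most one of them.

*Proof.* Let $P_m$ be a basis matrix of $V_m$. The matrix $P=[P_1\cdots P_k]$ maps $\mathbb F^v$ onto $Z$, where $v=\sum_m\dim V_m$. Let $I_m$ be the column blocks of the $v\times v$ identity, so that $PI_m=P_m$. Let $N$ be a basis matrix of $\ker P$, with $\kappa$ columns. Choose $D_m$ so that $PD_m$ is a basis of $K_m$ modulo $V_m$. Put $d'=d+\kappa$ and
$$Y(X)=[\,D_1+I_1X_1\ \ \cdots\ \ D_k+I_kX_k\ \ N\,].$$
This is the required partial matrix.

The users are the columns of $Y$. Network $m$ contains all users outside column block $m$. Its attribute matrix is the transpose of the known part of row block $m$, padded with zero columns to a common width. Its adjacency matrix is zero.

(a) Since $\operatorname{col}Y(X)\supseteq\ker P$, we have
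$$\operatorname{rank}Y(X)=\kappa+\dim\sum_m\operatorname{col}(PD_m+P_mX_m).$$
The sum on the right is a cover, and every cover contains a sum of this form. This proves the first equivalence.

By Lemma 1, $H$ gives an exact embedding if and only if $A^{(m)}=H^{(m)}F_m$ for some matrices $F_m$. Ignoring the padding, this says that $(H[F_1\cdots F_k])^T$ is a completion of $Y$. Every completion of rank at most $d'$ has such a factorization. This proves the second equivalence.

(b) Take a sequence of embeddings, indexed by $j$, with $\mathcal J\to0$. Let $\Pi_m$ be the orthogonal projector onto $\operatorname{col}H^{(m)}$. Multiplying the attribute residual by $I-\Pi_m$ on both sides shows that $(I-\Pi_m)A^{(m)}\to0$. Write $\Pi_mA^{(m)}=H^{(m)}F_m$ and $Y_j=(H[F_1\cdots F_k])^T$. Then
$$\operatorname{rank}Y_j\le d',\qquad Y_j-Y(X^j)\to0$$
for suitable $X^j$, which may be unbounded.

The columns of $[I_m\ D_m\ N]$ are independent, as one sees by applying $P$. Hence there is $\sigma>0$ such that, for all $X_m,a,b$,
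$$\|(D_m+I_mX_m)a+Nb\|\ge\sigma\|(X_ma,a,b)\|\ge\sigma\|(a,b)\|.$$
Let $Y_{j,m}$ consist of column blocks $m$ and $k+1$ of $Y_j$. For large $j$, its smallest singular value is at least $\sigma/2$. So $\operatorname{col}Y_{j,m}$ has dimension $r_m+\kappa$. Its unit vectors have coefficient vectors of norm at most $2/\sigma$, and therefore lie within $o(1)$ of $P^{-1}(K_m)$.

Pass to a subsequence along which the rank of $Y_j$ is constant and the spaces $\operatorname{col}Y_j$ and $\operatorname{col}Y_{j,m}$ converge in their Grassmannians. Call the limits $L'$ and $L'_m$. Then $L'_m\subseteq L'\cap P^{-1}(K_m)$. Also $\ker P\subseteq L'$, because the last block of $Y_j$ tends to $N$. Thus $L=PL'$ has dimension at most $d$, and $PL'_m\subseteq L\cap K_m$ has dimension at least $r_m$. $\square$

## 4 THREE NETWORKS: AN EXACT ALGORITHM

### 4.1 Problem Reformulation

Covering three flags separately costs $r_1+r_2+r_3$ dimensions. There are three ways to save:

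- A vector shared by two networks saves one dimension.
- A vector shared by all three saves two.
- Three vectors that sum to zero, one from each network, save one.

We count these by nonnegative integers $a_{ij}=a_{ji}$, $b$ and $c$, respectively.

For $X\subseteq K_i$, let $\rho_i(X)=\dim\,(X+V_i)/V_i$. Call the counts *feasible* if, for every ordering $(i,j,l)$ of $(1,2,3)$,
$$\begin{aligned}
b&\le\rho_i(K_1\cap K_2\cap K_3),\\
b+a_{ij}&\le\rho_i(K_i\cap K_j),\\
b+a_{ij}+a_{il}&\le\rho_i\big((K_i\cap K_j)+(K_i\cap K_l)\big),\\
b+a_{ij}+a_{il}+c&\le\rho_i\big(K_i\cap(K_j+K_l)\big).
\end{aligned} \tag{3}$$
Write $a=a_{12}+a_{13}+a_{23}$. The *cost* of the counts is $r_1+r_2+r_3-(a+2b+c)$.

**Lemma 4.** Every cover has dimension at least the cost of some feasible counts.

*Proof.* Given a cover $L$, choose $L_i\subseteq L\cap K_i$ mapping isomorphically onto $K_i/V_i$. Put
$$b=\dim(L_1\cap L_2\cap L_3),\qquad a_{ij}=\dim(L_i\cap L_j)-b.$$
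The space $(L_i\cap L_j)+(L_i\cap L_l)$ has dimension $b+a_{ij}+a_{il}$. Let $c_i$ be its codimension in $L_i\cap(L_j+L_l)$. Then
$$\dim(L_1+L_2+L_3)=r_i+(r_j+r_l-b-a_{jl})-(b+a_{ij}+a_{il}+c_i).$$
The right side equals $r_1+r_2+r_3-(a+2b+c_i)$. So $c=c_i$ does not depend on $i$, and the cost is at most $\dim L$. The inequalities (3) hold because $L_i\cap V_i=0$ and $L_m\subseteq K_m$ for all $m$. $\square$

### 4.2 Constructing the Cover

We use Rado's theorem [18]. It states that one can choose linearly independent vectors, one from each member of a list of subspaces, if and only if any $t$ members span a space of dimension at least $t$. For rational subspaces, matroid intersection [6] finds such vectors among given bases in polynomial time.

**Lemma 5.** From feasible counts, one can construct in polynomial time a rational cover whose dimension is at most their cost.

*Proof.* Let $\Omega$ be the vector space of lists consisting of:

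- $b$ vectors in $K_1\cap K_2\cap K_3$;
- $a_{ij}$ vectors in $K_i\cap K_j$, for each pair $\{i,j\}$;
- $c$ triples $(x_1,x_2,x_3)\in K_1\times K_2\times K_3$ with $x_1+x_2+x_3=0$.

Each list spans at most $a+b+2c$ dimensions. Assign to network $i$ the $b$ common vectors, the vectors of its two pairs, and the component $x_i$ of every triple. It receives $s_i=b+a_{ij}+a_{il}+c\le r_i$ vectors.

Fix $i$. These $s_i$ vectors vary independently, and each $x_i$ ranges over $K_i\cap(K_j+K_l)$. Any nonempty subfamily of their ranges sums to one of the spaces on the right of (3), and has at most as many members as the corresponding left side. By Rado's theorem in $K_i/V_i$, some $\omega_i\in\Omega$ makes the vectors of network $i$ independent modulo $V_i$.

To satisfy all three networks at once, take the curve $\omega(t)$ of degree at most two in $\Omega$ with $\omega(i)=\omega_i$ for $i=1,2,3$. For each $i$, a minor witnessing independence is a nonzero polynomial in $t$ of degree at most $2n$. Hence some $t\in\{0,\dots,6n\}$ makes all three minors nonzero.

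Finally, add $r_i-s_i$ vectors of $K_i$ to complete a basis modulo $V_i$. The result is a cover of dimension at most
$$a+b+2c+\sum_ir_i-(2a+3b+3c),$$
which is the cost. $\square$

### 4.3 Computational Complexity

The right sides of (3) are obtained by Gaussian elimination. At most $(n+1)^5$ choices of counts need to be tested. Lemmas 1, 4 and 5 now give the following.

**Theorem 1.** For three flags, the least dimension of a cover, over both $\mathbb Q$ and $\mathbb R$, is
$$r_1+r_2+r_3-\max\{a_{12}+a_{13}+a_{23}+2b+c:\ \text{the counts satisfy (3)}\}.$$
For at most three networks, a deterministic polynomial-time algorithm either returns a rational exact embedding of least dimension or correctly reports that no dimension admits an exact embedding.

Fewer than three networks are handled by adding zero flags.

As an example, let $T$ be an invertible $h\times h$ matrix and consider
$$\begin{bmatrix}?&I&I\\I&?&I\\I&T&?\end{bmatrix}.$$
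For the flags of the three block columns, (3) reduces to $b\le\dim\ker(T-I)$ and $b+a_{ij}+a_{il}+c\le h$. The minimum rank is therefore $h+\lceil\operatorname{rank}(T-I)/2\rceil$. This invertible case is covered by [8].

## 5 FOUR NETWORKS: HARDNESS AND CERTIFICATES

### 5.1 Lower Bound

We use the classical encoding of an operator by four subspaces [7]. For an operator $T$ on a space $E$, define maps from $E$ to $Z=E\oplus E$ by
$$\iota_1x=(x,0),\quad\iota_2x=(0,x),\quad\iota_3x=(x,x),\quad\iota_4x=(x,Tx).$$
Given surjections $\phi_1,\dots,\phi_4:E\to\mathbb F^q$, put
$$K_m=\iota_mE,\qquad V_m=\iota_m\ker\phi_m. \tag{4}$$
Then $r_m=q$ for each $m$.

**Lemma 6.** The weak covers of (4) of dimension at most $2q$ are exactly the spaces $X\oplus X$ with $\dim X=q$ and $TX\subseteq X$. Such a space is a cover if and only if $\phi_mX=\mathbb F^q$ for all $m$.

*Proof.* Let $L$ be a weak cover of dimension at most $2q$. Its intersections with $K_1$ and $K_2$ are independent and have dimension at least $q$. Hence $L=X\oplus X'$ with $\dim X=\dim X'=q$. Next, $L\cap K_3=\iota_3(X\cap X')$ forces $X=X'$. Finally, $L\cap K_4=\iota_4\{x\in X:Tx\in X\}$ forces $TX\subseteq X$.

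Conversely, for such an $X$ we have $(X\oplus X)\cap K_m=\iota_mX$. The remaining claims follow. $\square$

**Lemma 7.** Over either field, it is NP-hard to decide whether four flags with $\sum_mV_m=Z$ have a cover of dimension at most $d$.

*Proof.* We reduce from three-dimensional matching [12]. Given triples $\tau_1,\dots,\tau_s\in\{1,\dots,q\}^3$, this problem asks for $q$ triples that use every value in each of the three positions. We may assume that each value occurs in each position of some triple.

Let $E$ have basis $e_j,e'_j$ for $j=1,\dots,s$. Put $Te_j=je_j$ and $Te'_j=-je'_j$. With $u_1,\dots,u_q$ the unit vectors of $\mathbb F^q$, define
$$\phi_ie_j=\phi_ie'_j=u_{\tau_j(i)}\quad(i=1,2),\qquad\phi_3e_j=-\phi_3e'_j=u_{\tau_j(3)},\qquad\phi_4=\phi_1.$$
Take the flags (4) and $d=2q$.

The map $(x,y)\mapsto(\phi_1x,\phi_2y)$ has kernel $V_1+V_2$. It sends
$$\iota_4(e_j-e'_j)\in V_4\ \text{ to }\ (0,\,2ju_{\tau_j(2)}),\qquad\iota_3(e_j+e'_j)\in V_3\ \text{ to }\ (2u_{\tau_j(1)},\,2u_{\tau_j(2)}).$$
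These images span $\mathbb F^q\oplus\mathbb F^q$, so $\sum_mV_m=Z$.

The eigenvalues of $T$ are distinct, so its invariant subspaces are the spans of sets of basis vectors. By Lemma 6, a cover of dimension at most $2q$ exists exactly when some $q$ basis vectors are mapped to a basis by each of $\phi_1,\phi_2,\phi_3$. This says that their triples form a perfect matching. $\square$

### 5.2 Upper Bound

Membership in NP needs an argument, because a rational solution of polynomial equations can require very many bits.

A *quadruple* is a finite-dimensional vector space with four subspaces. Write $\mathcal Q(T)$ for the quadruple $(E\oplus E;\iota_1E,\dots,\iota_4E)$. We use the following classification, due to Nazarova [16] and Gelfand and Ponomarev [7]. Matrix forms over an arbitrary field are given in [14] and in [5, Fig. 4].

**Four subspace theorem.** Every quadruple over $\mathbb F$ is a direct sum of quadruples each of which, up to isomorphism and a permutation of its subspaces, has one of two forms:

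1. The space is $\mathbb F^h$, and each subspace is spanned by vectors with entries in $\{0,\pm1\}$.
2. It is $\mathcal Q(T)$, where $T$ is the companion matrix of a power of a monic irreducible $p\in\mathbb F[t]$.

Call a number *short* if it is a root of a nonzero integer polynomial whose degree and coefficient lengths are bounded by a fixed polynomial in the input length. Short rational numbers have polynomial bit length.

**Lemma 8.** If four flags have a cover of dimension at most $d$ over $\mathbb F$, then they have a cover spanned by at most $\min(d,n)$ vectors with short entries in $\mathbb F$.

*Proof.* By a *morphism* we mean a linear map from a quadruple to $Z$ that sends its $m$-th subspace into $K_m$ for each $m$.

Let $L$ be the given cover. Decompose $(L;L\cap K_1,\dots,L\cap K_4)$ by the theorem. Each summand has a normal form, listed spanning vectors for its four subspaces, and a morphism given by inclusion. For $\mathcal Q(T)$, the listed vectors are the images of the unit vectors under the $\iota_m$.

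For each $m$, the images of the listed vectors of all the $m$-th subspaces span $K_m/V_m$. Fix a nonzero $r_m\times r_m$ minor witnessing this, and let $\Psi$ be the product of the four minors. We will place each summand and its morphism in a family with free parameters, keeping the dimension of the summand fixed. Whenever $\Psi\ne0$, the images of the morphisms span a cover.

*Case 1: form 1.* The morphisms are the solutions of a rational linear system of polynomial size. Take a basis of solutions by Cramer's rule, and use the coordinates in this basis as parameters.

For a summand $\mathcal Q(T)$ of form 2, renumber the flags to match its permutation. Let the columns of $\left[\begin{smallmatrix}U\\U'\end{smallmatrix}\right]$ be a rational basis of
$$\{(x,y)\in K_1\times K_2:\ x+y\in K_3\}.$$
Let $O$ be a rational $n\times n$ matrix with kernel $K_4$, and put $\Lambda(t)=OU+t\,OU'$. For a polynomial matrix $R=\sum_iR_it^i$, write
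$$R*\Xi=\sum_iR_i\,\Xi\,T^i.$$
Then $(RR')*\Xi=R*(R'*\Xi)$. The morphisms from $\mathcal Q(T)$ are exactly the maps
$$(x,y)\mapsto U\Xi x+U'\Xi y\qquad\text{with}\qquad\Lambda*\Xi=0. \tag{5}$$

Choose a largest square submatrix of $\Lambda$ that is nonsingular over $\mathbb Q(t)$. Let $\Delta(t)$ be its determinant. Let $S(t)$ be its adjugate, placed in the transposed positions and padded with zeros to the shape of $\Lambda^T$. If $\Lambda=0$, take $\Delta=1$ and $S=0$. The submatrix has the same rank as $\Lambda$, so $\Lambda S\Lambda=\Delta\Lambda$. Therefore
$$\Gamma=\Delta I-S\Lambda\qquad\text{satisfies}\qquad\Lambda\Gamma=0.$$
Both $\Delta$ and $\Gamma$ have degree at most $n$ and rational coefficients of polynomial length.

*Case 2: form 2 with $p\nmid\Delta$.* Now $\Delta(T)$ is invertible. Every solution of (5) satisfies $\Xi=\Gamma*(\Xi\,\Delta(T)^{-1})$. Conversely, $\Xi=\Gamma*\Theta$ solves (5) for every $\Theta$ and every square matrix $T$ of the same order. We use all entries of both $\Theta$ and $T$ as parameters. The images of the listed vectors have degree at most $n+2$ in them.

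*Case 3: form 2 with $p\mid\Delta$.* Keep $T$ fixed, and parametrize the linear system (5) as in Case 1. Over $\mathbb Q$, factors of $\Delta$ have polynomial length [15], so $T$ and the basis do too. Over $\mathbb R$, we have $p=t-\lambda$ or $p=(t-\lambda)(t-\bar\lambda)$ for a root $\lambda$ of $\Delta$. The basis entries then have the form $g(\lambda,\bar\lambda)$, where $g$ is a rational polynomial of polynomial degree and length. Every number of this form is short, because it is a root of the nonzero polynomial
$$z\mapsto\operatorname{Res}_x\!\big(\Delta(x),\operatorname{Res}_y(\Delta(y),\,z-g(x,y))\big).$$

As a polynomial in all the parameters, $\Psi$ has degree at most $4n(n+2)$. It is nonzero at the original cover. Hence it is nonzero at some point with all coordinates in $\{0,\dots,4n(n+2)\}$. At this point, the matrix of every morphism has short entries. These matrices have $\dim L$ columns in total, and the columns span a cover. $\square$

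**Lemma 9.** Whether vectors with short real entries span a cover can be decided in polynomial time with a PosSLP oracle. Each entry is given by a square-free integer polynomial and an isolating interval.

*Proof.* We follow the method used for sums of square roots in [1]. The conditions to check are $\dim(L+V_m)=\dim(L+K_m)$. Scale the bases of the flags to be integral. The rank of a real matrix $R$ is determined by which coefficients of the characteristic polynomial of $RR^T$ vanish. So it suffices to test equalities $g(\theta)=0$, where $\theta$ lists the given entries. Here $g$ is an integer polynomial of degree at most $2n$, with a polynomial-size circuit and absolute coefficient sum $2^{\mathrm{poly}}$.

Multiply $g(\theta)$ by the $2n$-th power of the product of the leading coefficients of the defining polynomials. The result is an algebraic integer of degree $2^{\mathrm{poly}}$, and all its conjugates have modulus at most $2^{\mathrm{poly}}$. If it is nonzero, its norm has modulus at least one. Thus $g(\theta)=0$ or $|g(\theta)|\ge\delta$, for an explicit $\delta=2^{-2^{\mathrm{poly}}}$.

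Each entry is a simple root. By root separation, bisection to polynomially many bits reaches the region where Newton's method converges quadratically. Polynomially many Newton steps then give rationals $\tilde\theta$ with $|g(\tilde\theta)-g(\theta)|<\delta/2$. Their numerators and denominators, as well as $1/\delta$, have polynomial-size circuits. The oracle decides whether $|g(\tilde\theta)|<\delta/2$. $\square$

**Theorem 2.** $\mathrm{CDE}_4(\mathbb Q)$ is NP-complete. $\mathrm{CDE}_4(\mathbb R)$ is NP-hard and belongs to $\mathrm{NP}^{\mathrm{PosSLP}}$.

*Proof.* Lemmas 7 and 3(a) give hardness. For membership, apply Lemma 1 and guess the cover from Lemma 8. Verify it by Gaussian elimination over $\mathbb Q$, or by Lemma 9 over $\mathbb R$. $\square$

**Corollary 1.** Suppose that a polynomial-time algorithm, given four networks and $d$, returns a rational embedding within a finite factor of the minimum of (1) whenever that minimum is attained. Then P = NP. The factor may depend arbitrarily on the input.

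*Proof.* On a positive instance of $\mathrm{CDE}_4(\mathbb Q)$, the output must have $\mathcal J=0$. On a negative instance it cannot. This equality can be checked in polynomial time. $\square$

## 6 FIVE NETWORKS: ARBITRARY EQUATIONS

### 6.1 Motivation

When $T$ has repeated eigenvalues, the subspace $X$ of Lemma 6 may choose an arbitrary line in each eigenspace. A fifth flag will force all these lines to agree and to represent a solution of a given system. Expressing equations as a rank-one condition on subspaces is the idea behind the universality of quiver Grassmannians [20], [21]. Here we also need polynomial size, rational data, and soundness for weak covers. The last requirement is met by the following count.

**Lemma 10.** Let $w(t)=(1,t,\dots,t^{h-1})^T$, with derivative $w'(t)$. If an $h\times h$ matrix $Y$ has rank at least two, then
$$\sum_{j=1}^{4h}\dim\operatorname{span}\{Yw(j),\,Yw'(j)\}>4h.$$

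*Proof.* Two coordinates $f,g$ of $Yw(t)$ are linearly independent polynomials. Their Wronskian $fg'-f'g$ is nonzero and has degree less than $2h$. So more than $2h$ terms of the sum equal two. $\square$

### 6.2 Construction

Take a system of integer equations of degree at most two in $x_1,\dots,x_\nu$. Put $h=\nu+3$ and $q=4h$. Let $\mathcal S$ be the space of symmetric $h\times h$ matrices $Y$ whose first three rows are equal and which satisfy the linear equations obtained by substituting
$$1\mapsto Y_{11},\qquad x_a\mapsto Y_{1,a+3},\qquad x_ax_b\mapsto Y_{a+3,b+3}.$$
The rank-one members of $\mathcal S$ with $Y_{11}\ne0$ are exactly the nonzero multiples of $zz^T$, where $z=(1,1,1,x_1,\dots,x_\nu)^T$ and $x$ is a solution.

If $Y_{11}$ vanishes on $\mathcal S$, the system has no solution, and we replace it by the system $x_1^2=1$, $x_1=0$. So we may assume that $Y_{11}$ does not vanish on $\mathcal S$.

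Let $E=E_1\oplus\dots\oplus E_q$ with $E_j=\mathbb F^h$, and let $T$ act on $E_j$ as multiplication by $j$. For $m=1,2,3$, let $\phi_m$ extract coordinate $m$ from every block, and put $\phi_4=\phi_1$. The first four flags are given by (4). For the fifth, define
$$\xi(Y)=\big((Yw(j))_{j=1}^q,\ (Yw'(j))_{j=1}^q\big)\in E\oplus E,$$
$$K_5=\xi(\mathcal S),\qquad V_5=\xi(\{Y\in\mathcal S:Y_{11}=0\}).$$
The vectors $w(j)$ span $\mathbb F^h$, so $\xi$ is injective and $r_5=1$. The map $(\phi_1,\phi_2)$ sends $\ker\phi_3$ onto $\mathbb F^q\oplus\mathbb F^q$. Hence $V_1+V_2+V_3=Z$, and Lemma 3 applies. The construction takes polynomial time.

**Lemma 11.** (a) These five flags have a cover of dimension at most $2q$ over $\mathbb F$ if and only if the system has a solution over $\mathbb F$.

(b) If the system contains the equation $\sum_{a=1}^{\nu}x_a^2=1$, then a real weak cover of dimension at most $2q$ already implies a real solution.

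*Proof.* Given a solution, let $X$ be the direct sum of the lines $\mathbb Fz\subseteq E_j$. By Lemma 6, $X\oplus X$ covers the first four flags. It contains $\xi(zz^T)\in K_5\setminus V_5$, so it covers the fifth.

Conversely, let $L$ be a weak cover of dimension at most $2q$. By Lemma 6, $L=X\oplus X$ with $X$ invariant under $T$. Thus $X=\bigoplus_jX_j$, where $X_j\subseteq E_j$ and $\sum_j\dim X_j=4h$. If $\xi(Y)\in L$, then $X_j$ contains $Yw(j)$ and $Yw'(j)$ for every $j$. Lemma 10 then gives $\operatorname{rank}Y\le1$.

If $L$ is a cover, it contains $\xi(Y)$ for some $Y\in\mathcal S$ with $Y_{11}\ne0$. This gives a solution and proves (a).

For (b), $L$ contains $\xi(Y)$ for some nonzero $Y\in\mathcal S$. Write $Y=\pm yy^T$ with $y$ real. The definition of $\mathcal S$ gives $y_1=y_2=y_3$ and $\sum_ay_{a+3}^2=y_1^2$. Since $y\ne0$, we get $y_1\ne0$, and again there is a solution. $\square$

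### 6.3 Computational Complexity

**Theorem 3.** Fix $k\ge5$.

(a) $\mathrm{CDE}_k(\mathbb R)$ is $\exists\mathbb R$-complete, and $\mathrm{CDE}_k(\mathbb Q)$ is polynomial-time equivalent to $\mathrm{H10}(\mathbb Q)$.

(b) Over $\mathbb R$, it is $\exists\mathbb R$-hard to distinguish instances with an exact embedding from instances with $\inf\mathcal J>0$. In particular, approximating $\inf\mathcal J$ within any finite factor is $\exists\mathbb R$-hard.

*Proof.* For $k>5$, repeat a flag. Any polynomial system becomes quadratic after variables are introduced for intermediate results. Lemmas 11(a) and 3(a) therefore give hardness in (a).

In the other direction, the existence of a cover of dimension at most $d\le n$ is a quadratic system. It asks for an $n\times d$ matrix $H$ such that each basis vector of $K_m$ is a combination of the columns of $H$ and the basis of $V_m$. Lemma 1 completes (a).

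For (b), it is $\exists\mathbb R$-complete to decide whether integer polynomials of degree at most two have a common zero in the unit ball [22]. One slack variable turns the ball condition into the equation in Lemma 11(b). A solvable system yields an exact embedding. If $\inf\mathcal J=0$, then Lemmas 3(b) and 11(b) show that the system is solvable. $\square$

All our upper bounds were proved for arbitrary flags, so they apply to (2) through Lemma 2. All our lower bounds apply to the partial matrix of Lemma 3, whose completion is a special case of (2). This gives the last result.

**Theorem 4.** For each fixed $k$, Table 1 also holds for problem (2), and for deciding whether a rational matrix with $k$ unknown rectangular blocks has a completion of rank at most $d$. The lower bounds hold for the single pattern with $k\times(k+1)$ blocks in which exactly the diagonal blocks are unknown. The block sizes and $d$ are part of the input.

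## 7 RELATED WORK

Three areas are close to this paper.

**Embedding overlapping networks:** CDE and its NS-Alternating solver are due to [24], [28]. Their analysis concerns convergence to KKT points. Zheng, De and Kunisky [29] study statistical estimation of a low-rank matrix from overlapping blocks supplied by several sources. Our results concern worst-case computation as a function of the number of sources.

**Minimum rank completion:** Cohen, Johnson, Rodman and Woerdeman [3] studied how the pattern of known entries controls the minimum rank. Formulas are known for triangular patterns [27], for one term in (2) [26], and for two unknown blocks [25]. Cycles of invertible blocks are treated in [4], [8]. For three terms, He and Wang [11] decompose the coefficient matrices and study the associated linear equation. Theorem 1, with Lemma 2, gives the minimum rank for three terms with no invertibility assumption.

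General completion is NP-hard [17], [10]. Rank minimization is known to encode polynomial systems [2], [23], [13], and affine versions are hard to approximate [9]. These reductions do not keep the number of unknown blocks bounded. Weight matrices with few distinct columns are studied in [19], where the approximation algorithms take time exponential in the target rank.

**Subspace configurations:** The four subspace theorem and the encoding $\mathcal Q(T)$ are classical [7], [14], [16]. Reineke [20] showed that every projective variety is a quiver Grassmannian, and Ringel [21] obtained this for each wild acyclic quiver. These are geometric statements, and Section 6 borrows their underlying idea. The steps added here are the reduction between covers and networks, the formula (3), the hardness and short certificates for four flags, and the polynomial-size encoding with five.

## 8 CONCLUSION

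Although CDE has the same form for every number of networks, its exact-fit problem changes complexity between three and four networks, and it becomes as hard as general polynomial solving at five. For at most three networks, an exact embedding of least dimension can be computed whenever one exists. For four, the KKT guarantee cannot be upgraded to any multiplicative guarantee in polynomial time unless P = NP. For five, the optimal value itself is $\exists\mathbb R$-hard to approximate.

The hard instances use only attributes, a dimension that grows with the input, and correspondences that omit one network. We leave open the complexity of noisy fitting for three networks, of testing $\inf\mathcal J=0$ for four, and whether $\mathrm{CDE}_4(\mathbb R)$ lies in NP.
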